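# Planning with General Objective Functions: A Proof from One Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhong, Du, Salakhutdinov and Yang showed that an objective $f(r_1,\ldots,r_H)$ can be approximately maximized in a deterministic system whenever $f$ is symmetric and stable under rounding. Their proof computes the family of all attainable multisets of rounded rewards and reconstructs a policy for each member. We give a simpler proof, with the same hypotheses, error and time bound. We store the rewards already received instead of the rewards that can still be obtained. The value function is then a single number, and one observation replaces the three inductions of the original proof: this number never increases along a trajectory, and it stays constant along the greedy one. The same argument covers stochastic transitions, which the original paper left open.

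## 1 Introduction

Planning for total reward is easy because the best next action does not depend on past rewards. This property fails for objectives such as the median reward or the sum of the $K$ largest rewards. An agent could remember its whole history, but the number of histories is exponential in the horizon $H$.

Wang et al. [1] avoid this growth for a broad class of objectives by rounding the rewards and ignoring their order. They then analyze a dynamic program whose values are sets of multisets. Most of their proof shows that these sets are correct and that their members can be turned back into policies. This suggests a question:

> *Can the theorem be proved **without** characterizing the attainable multisets of rewards?*

We show that it can. The algorithm is the single equation (1) in Section 4. Its complete analysis is in Appendix A and uses no outside result.

### 1.1 Our Contributions

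The following conditions on a function $f:[0,1]^H\to[0,1]$ are those of [1]. All parameters lie in $(0,1)$.

**Definition 1.1** (Symmetry). *The function $f$ is symmetric if reordering its arguments never changes its value.*

**Definition 1.2** (Approximate Homogeneity). *The function $f$ satisfies $(\bar\varepsilon,\bar\delta)$-approximate homogeneity if $|f(x)-f(y)|\le\bar\varepsilon$ whenever $x,y\in[0,1]^H$ and $y_h\le x_h\le(1+\bar\delta)y_h$ for every $h$.*

**Definition 1.3** (Insensitivity to Small Entries). *The function $f$ is $(\hat\varepsilon,\hat\delta)$-insensitive to small entries if $|f(x)-f(\bar x)|\le\hat\varepsilon$ for every $x\in[0,1]^H$, where $\bar x$ is $x$ with all entries below $\hat\delta$ replaced by zero.*

We reprove the main theorem of [1].

**Theorem 1.4** (Informal; Wang et al. [1]). *Suppose that $f$ is symmetric, satisfies $(\varepsilon/4,\bar\delta)$-approximate homogeneity, is $(\varepsilon/4,\hat\delta)$-insensitive to small entries, and can be evaluated in time $\mathcal T$. Then an $\varepsilon$-optimal policy for a deterministic system with states $\mathcal S$ and actions $\mathcal A$ can be computed in time*
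$$O\big((|\mathcal S||\mathcal A|+\mathcal T)\cdot H^{\Theta(\log(1/\hat\delta)/\bar\delta)}\big).$$

We keep the rounding scheme of [1], its error estimate and the count of multisets, and we prove what we need about them. The simplification is in the planning argument, which takes up most of the original proof.

| Step | Proof in [1, Appendix A] | Proof given here |
|---|---|---|
| Value function | A set of multisets of future rewards | A number |
| Every stored multiset is attainable | Induction (Claim A.2) | Not needed |
| Every attainable multiset is stored | Second induction (Claim A.2) | Not needed |
| A policy realizes each stored multiset | Third induction (Claim A.3) | Not needed |
| Choice of output | Build and evaluate one policy per multiset | Act greedily once |
| Comparison with the optimum | Combine the claims with the rounding error | Combine one monotone sequence with the rounding error |

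A policy can be made to realize a prescribed multiset in [1] because the transitions are deterministic. Our proof has no such step, so it extends to stochastic systems by inserting an expectation (Section 5).

## 2 Related Work

The closest work is [1], which contains the only earlier proof of Theorem 1.4 that we know. Its geometric rounding comes from the layering technique of Indyk and Woodruff [2].

Backward induction is due to Bellman [3], and verifying a greedy policy by following the value function along trajectories is classical. Enlarging the state to remember part of the history is also well established. Bacchus, Boutilier and Grove [4] do this for non-Markovian rewards, and Nägele et al. [5] do it for arbitrary functions of the reward sequence. Santos, Sardinha and Melo [6] store a running occupancy and note that it also determines the time step. In these general reductions the enlarged state space can be exponential in $H$.

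Peng, Tian and Fain [7, Lemma 1] give a Bellman equation for a nonlinear function of an accumulated reward vector. Our equations (1) and (2) are the instances of theirs in which each reward vector is the indicator of a rounded reward. We therefore claim no new dynamic programming principle. Our contribution is the observation that this scalar recursion can replace all of the set-valued analysis in [1].

## 3 Preliminaries

**Notations.** For a multiset $M$, let $|M|$ be its size counted with multiplicity, and let $M+g$ be $M$ with one more copy of $g$. If $f$ is symmetric and $|M|=H$, then $f(M)$ denotes the value of $f$ on any ordering of $M$. Arithmetic, comparisons and array accesses have unit cost.

**Deterministic Systems.** A system consists of finite sets $\mathcal S$ and $\mathcal A$, transitions $T:\mathcal S\times\mathcal A\to\mathcal S$, rewards $r:\mathcal S\times\mathcal A\to[0,1]$, an initial state $s_1$, a horizon $H$ and an objective $f$. A policy $\pi$ is a sequence of maps $\pi_1,\ldots,\pi_H:\mathcal S\to\mathcal A$. It generates the trajectory
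$$a_h=\pi_h(s_h),\qquad r_h=r(s_h,a_h),\qquad s_{h+1}=T(s_h,a_h),$$
and its value is $f(\pi)=f(r_1,\ldots,r_H)$. It is $\varepsilon$-optimal if $f(\pi)\ge f(\pi')-\varepsilon$ for every policy $\pi'$.

## 4 Algorithm for General Objective Functions

**High-level Ideas.** Two possible futures cannot be ranked without knowing the past, which is why [1] retains all of them. Once the multiset of past rewards is fixed, each future has a definite final score, and only the best score has to be kept.

**Discretization.** Let $G$ consist of $0$ and those numbers $\hat\delta(1+\bar\delta)^j$, $j=0,1,2,\ldots$, that are at most $1$. Since $\log_2(1+\bar\delta)\ge\bar\delta$, its size $m=|G|$ satisfies
$$m\le 2+\log_2(1/\hat\delta)/\bar\delta.$$
For $x\in[0,1]$, let $\hat x$ be the largest element of $G$ that is at most $x$. Vectors are rounded coordinatewise, and $\hat r(s,a)$ is the rounding of $r(s,a)$.

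**Dynamic Programming.** For every state $s$ and every multiset $M$ of at most $H$ elements of $G$, compute
$$
V(s,M)=\begin{cases} f(M) & \text{if } |M|=H,\\[2pt] \displaystyle\max_{a\in\mathcal A}V\big(T(s,a),\,M+\hat r(s,a)\big) & \text{if } |M|<H.\end{cases}\tag{1}
$$
The table may contain pairs $(s,M)$ that no trajectory reaches. They are harmless, since the proof reads $V$ only along actual trajectories.

**Output the Policy.** Start at $(s,M)=(s_1,\emptyset)$. For $h=1,\ldots,H$, choose an action $a_h$ attaining the maximum in (1), and move to $(T(s,a_h),\,M+\hat r(s,a_h))$. Return the *greedy policy* $\pi^{\mathrm g}$, whose $h$-th map is constantly $a_h$.

## 5 Algorithm for Stochastic Systems

Suppose now that the next state is drawn from a known distribution $P(\cdot\mid s,a)$, and that the goal is to maximize $\mathbb E[f(r_1,\ldots,r_H)]$. Replace the second line of (1) by
$$
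V(s,M)=\max_{a\in\mathcal A}\sum_{s'\in\mathcal S}P(s'\mid s,a)\,V\big(s',\,M+\hat r(s,a)\big).\tag{2}
$$
The greedy policy now maintains the multiset $M$ of its rounded rewards while it runs, and plays an action attaining the maximum in (2). Appendix B shows that it is $\varepsilon$-optimal among all randomized, history-dependent policies. The time bound gains a factor of $|\mathcal S|$.

## 6 Conclusion

Theorem 1.4 follows from a rounding estimate and one scalar Bellman equation. Each hypothesis is used once: symmetry defines $f(M)$, and the other two conditions give the two halves of the rounding estimate. Determinism matters only for the cost of an update and for writing the output as a fixed list of actions.

## A Proof of Theorem 1.4

We prove the theorem with an explicit time bound that holds for all parameter values.

**Theorem A.1.** *Under the hypotheses of Theorem 1.4, the policy $\pi^{\mathrm g}$ of Section 4 is $\varepsilon$-optimal and is computed in time $O\big((|\mathcal S||\mathcal A|+\mathcal T)(H+1)^{2m}\big)$.*

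*Proof.* **Running Time.** Store a multiset as its vector of multiplicities, one of the $N=(H+1)^m$ vectors in $\{0,\ldots,H\}^m$. Scan these vectors in decreasing lexicographic order, skipping those with sum above $H$, so that $M+g$ is treated before $M$.

If $|M|=H$, one evaluation of $f$ serves all states, at cost $O(m+H+\mathcal T+|\mathcal S|)$. Otherwise (1) costs $O(m|\mathcal S||\mathcal A|)$ for all states together, allowing $O(m)$ for each rounding and lookup. Writing the policy costs $O(Hm|\mathcal S||\mathcal A|)$. Since $m,H\le N$, the total is $O((|\mathcal S||\mathcal A|+\mathcal T)N^2)$.

**Approximation Guarantee.** Every $x\in[0,1]^H$ satisfies $\hat x_h\le\bar x_h\le(1+\bar\delta)\hat x_h$ for all $h$. Indeed, if $x_h<\hat\delta$, all three terms vanish. Otherwise $\bar x_h=x_h$, and $(1+\bar\delta)\hat x_h$ is either the next point of $G$ or larger than $1$. Definitions 1.3 and 1.2 therefore give
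$$
|f(x)-f(\hat x)|\le|f(x)-f(\bar x)|+|f(\bar x)-f(\hat x)|\le\varepsilon/2.\tag{3}
$$

Follow any policy $\pi$, and let $M_h$ be the multiset of $\hat r_1,\ldots,\hat r_{h-1}$. The value $V(s_{h+1},M_{h+1})$ is one of the terms in the maximum defining $V(s_h,M_h)$. Hence
$$
V(s_1,\emptyset)\ge V(s_2,M_2)\ge\cdots\ge V(s_{H+1},M_{H+1})=f(\hat r_1,\ldots,\hat r_H).\tag{4}
$$
The greedy policy attains each maximum, so for it (4) holds with equality throughout. Applying (3) and (4) to $\pi$ and to $\pi^{\mathrm g}$ yields
$$
f(\pi)\le V(s_1,\emptyset)+\varepsilon/2\le f(\pi^{\mathrm g})+\varepsilon.\qquad\square
$$

**The Form of the Time Bound.** Put $\kappa=\log_2(1/\hat\delta)/\bar\delta$. For $H\ge2$ we have $(H+1)^{2m}\le H^{4m}\le H^{12\max\{1,\kappa\}}$, which is the bound in Theorem 1.4. The notation $H^{\Theta(\kappa)}$ there presupposes $H\ge2$ and an exponent of at least $1$, since listing $H$ actions already takes $H$ steps, here and in [1].

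## B Stochastic Systems

**Theorem B.1.** *Let $f$ satisfy the hypotheses of Theorem 1.4. The greedy policy $\pi^{\mathrm g}$ of Section 5 is computed in time $O\big((|\mathcal S|^2|\mathcal A|+\mathcal T)(H+1)^{2m}\big)$, and every randomized, history-dependent policy $\pi$ satisfies*
$$\mathbb E_\pi[f(r_1,\ldots,r_H)]\le\mathbb E_{\pi^{\mathrm g}}[f(r_1,\ldots,r_H)]+\varepsilon.$$

*Proof.* Fill the table as in Theorem A.1, storing a maximizing action with each entry that has $|M|<H$. Each lookup becomes a sum of $|\mathcal S|$ lookups, which gives the time bound.

Condition on the history up to and including $a_h$. By (2), the conditional expectation of $V(s_{h+1},M_{h+1})$ is at most $V(s_h,M_h)$, with equality when $a_h$ is greedy. Thus (4) holds in expectation for $\pi$, and with equality for $\pi^{\mathrm g}$. Since (3) holds on every trajectory,
$$
\mathbb E_\pi[f(r_1,\ldots,r_H)]\le V(s_1,\emptyset)+\varepsilon/2\le\mathbb E_{\pi^{\mathrm g}}[f(r_1,\ldots,r_H)]+\varepsilon.\qquad\square
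$$
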